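# Identity tests for Bayesian networks: The price of rare configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to test whether data follow a given Bayesian network when the graph is known. For $n$ variables and bounded in-degree, $\Theta(\sqrt n/\varepsilon^2)$ samples are known to be necessary and sufficient at total variation distance $\varepsilon$, provided that the network is *balanced*, i.e., has no rare parent configurations or extreme conditional probabilities. Without this assumption the best known tests need a number of samples linear in $n$, as many as learning. We show that the assumption cannot be removed: some networks of in-degree two require $\Omega(n^{19/37}/\varepsilon)$ samples, and $19/37>1/2$. We also show that testing remains polynomially cheaper than learning. Every network with $D$ parameters can be tested in polynomial time with $O(\sqrt D/\varepsilon^2+D^{3/5}(\log D)^{1/5}/\varepsilon)$ samples, which is optimal up to a constant for small $\varepsilon$.

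## 1 Introduction

Suppose that a hospital wants to use a diagnostic model that was fitted elsewhere. The model is a Bayesian network over thousands of diseases, symptoms, and laboratory findings. Its graph encodes medical knowledge and can be trusted, but its conditional probabilities may be wrong for the local population. Refitting them takes roughly as many patient records as there are parameters. It would be useful to find out from far fewer records whether refitting is necessary.

Each conditional probability is a forecast: whenever the parents of a variable take certain values, the model announces how likely the variable is to be present. The model is correct exactly if all these forecasts are calibrated. Many of them, however, concern combinations of conditions that hardly ever occur. These cannot be ignored, since a typical patient may exhibit some rare combination. Moreover, an error in one forecast changes how often later forecasts are used, and hence how well they can be checked.

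Canonne et al. (2017) initiated the study of this *identity testing* problem. For $n$ binary variables and a known graph of in-degree $d$, they showed that $\Theta(2^{d/2}\sqrt n/\varepsilon^2)$ samples are necessary and sufficient. Their test requires a balancedness condition that excludes rare configurations, and which they introduce for technical reasons. No such condition is needed for product distributions (Canonne et al., 2017; Daskalakis and Pan, 2017) or for unstructured distributions (Acharya et al., 2015). In both cases the sample complexity grows as the square root of the number of parameters.

For general networks the available guarantees are much weaker. The test of Daskalakis and Pan (2017) uses $\tilde O(2^{3d/4}n/\varepsilon^2)$ samples, and tests based on learning use $\tilde O(2^dn/\varepsilon^2)$ (Bhattacharyya et al., 2021). More recent tests (Canonne and Yang, 2024; Canonne et al., 2026) address unknown graphs, where $\Omega(n/\varepsilon^2)$ samples are unavoidable (Canonne et al., 2017). To our knowledge, it has remained open whether the square-root rate holds for all networks on a known graph, and even whether any rate sublinear in $n$ does.

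## 2 Our contribution

We answer the first question negatively and the second positively.

We construct networks of in-degree two for which every test needs $\Omega(n^{19/37}/\varepsilon)$ samples, regardless of its running time. The obstacle is an effect that we call *starvation*. A hard-to-detect change early in the network removes most of the probability of selected configurations, and thereby hides large errors in their conditional probabilities.

We also bound how much starvation can hide. Combining a calibration statistic with a statistic for the frequencies of configurations gives a polynomial-time test that makes no assumption on the parameters. For bounded in-degree $d\ge 2$ and arbitrary parameters, the results compare as follows.

| | Previously known | This work |
|---|---|---|
| Upper bound | $\tilde O(n/\varepsilon^2)$ | $O\big(\sqrt n/\varepsilon^2+n^{3/5}(\log n)^{1/5}/\varepsilon\big)$ |
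| Lower bound | $\Omega(\sqrt n/\varepsilon^2)$ | $\Omega\big(\sqrt n/\varepsilon^2+n^{19/37}/\varepsilon\big)$ |

The bounds match for $\varepsilon\le n^{-1/10}(\log n)^{-1/5}$. For constant $\varepsilon$ we do not determine the exact exponent, which lies in $[19/37,\,3/5]$.

## 3 Background

The main text contains the definitions and statements. Complete proofs are given in the appendices.

### 3.1 Probabilistic setting

Let $G$ be a directed acyclic graph on binary variables $X_1,\dots,X_n$, listed in topological order. A *configuration* is a pair $c=(\ell,u)$ of a node $\ell$ and an assignment $u$ to its parents. We number the configurations $1,\dots,D$ in nondecreasing order of $\ell$. If $G$ has in-degree at most $d$, then $D\le 2^dn$.

A Bayesian network $P$ on $G$ is specified by the probabilities $p_c$ that $X_\ell=1$ given that the parents of $\ell$ equal $u$. Let $E_c$ be the indicator that the parents of $\ell$ equal $u$, and let $Y_c=E_cX_\ell$. The vector $(Y_1,\dots,Y_D)$ determines $X$. With $\mathcal F_c=\sigma(Y_1,\dots,Y_c)$,

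$$
E_c \text{ is } \mathcal F_{c-1}\text{-measurable},\qquad Y_c\mid\mathcal F_{c-1}\sim\operatorname{Ber}(E_cp_c). \tag{1}
$$

### 3.2 Identity testing

A test is given $G$, a network $Q$ on $G$ with parameters $q_c$, and $m$ independent samples from an unknown network $P$ on $G$. It must accept if $P=Q$ and reject if $\operatorname{TV}(P,Q)\ge\varepsilon$, each with probability at least $2/3$. Let $m^*(n,d,\varepsilon)$ be the smallest $m$ that suffices for every $G$ with $n$ nodes and in-degree at most $d$, and every $Q$.

We write

$$
\delta_c=p_c-q_c,\qquad s_c=q_c(1-q_c),\qquad r_c=Y_c-q_c .
$$

### 3.3 Balanced networks

Canonne et al. (2017) prove that $O(2^{d/2}\sqrt n/\varepsilon^2)$ samples suffice if, for all $c$,

$$
\min\{q_c,1-q_c\}=\tilde\Omega(1/\sqrt n)\quad\text{and}\quad Q(E_c=1)=\tilde\Omega(d\varepsilon^2/\sqrt n).
$$

They also prove that, for $d<n/2$ and $\varepsilon$ below an absolute constant,

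$$
m^*(n,d,\varepsilon)=\Omega(2^{d/2}\sqrt n/\varepsilon^2). \tag{2}
$$

## 4 A discrepancy for Bayesian networks

### 4.1 Stopped samples

Rare configurations need large weights. A few samples that contain many of them could then dominate a statistic. We therefore stop reading a sample once its accumulated weight is too large.

**Definition 1.** Fix $\varepsilon\in(0,1]$ and $m\ge2$, and let $\eta=\varepsilon/D$ and $T_0=0$. For $c=1,\dots,D$ in turn, let

$$
I_c=E_c\,\mathbb 1\{T_{c-1}\le 4/\eta\},\qquad \alpha_c=\mathbb E_Q I_c,\qquad \beta_c=\mathbb E_PI_c .
$$

Choose a number $\hat\alpha_c\ge0$ with $|\hat\alpha_c-\alpha_c|\le\eta/m$, and set

$$
w_c=\hat\alpha_c+2\eta,\qquad v_c=w_cs_c+\eta,\qquad T_c=T_{c-1}+I_c\Big(\frac1{w_c}+\frac{r_c^2}{v_c}\Big).
$$

The definition is not circular, since $I_c$ involves only the weights of earlier configurations. The weights do not depend on $P$. One may take $\hat\alpha_c=\alpha_c$; the tolerance only serves to make the test efficient.

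### 4.2 Calibration error and occupancy error

**Definition 2.** The *discrepancy* of $P$ from $Q$ is $\mathcal E=\mathrm{CE}+\mathrm{OE}$, where

$$
\mathrm{CE}=\sum_c\frac{\beta_c^2\delta_c^2}{v_c},\qquad
\mathrm{OE}=\sqrt\eta\,\sum_c\frac{(\beta_c-\hat\alpha_c)^2}{w_c^{3/2}}
$$

are the *calibration error* and the *occupancy error*.

If $\beta_c$ is comparable to $\alpha_c$ and the regularization by $\eta$ is negligible, the $c$th term of $\mathrm{CE}$ is comparable to $\beta_c\delta_c^2/s_c$. This quantity bounds the contribution of $c$ to the Kullback–Leibler divergence. For a starved configuration, with $\beta_c\ll\alpha_c$, the term is too small by a factor $\beta_c/\alpha_c$. The occupancy error limits how many configurations can be starved.

**Lemma 1** (cf. Appendix A). *Let $\theta>0$, and assume that $\beta_c>\hat\alpha_c/4$ whenever $\hat\alpha_c\ge\theta$. Then*

$$
\operatorname{TV}(P,Q)\le\frac\varepsilon2+5\sqrt{\mathcal E}+2\,(\theta/\eta)^{1/4}\,\mathcal E .
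$$

## 5 Discrepancy estimator

Define a feature vector $\Phi(X)\in\mathbb R^{2D}$ by

$$
\Phi(X)=\bigg(\Big(\frac{I_cr_c}{\sqrt{v_c}}\Big)_{c\le D},\ \Big(\frac{\eta^{1/4}(I_c-\hat\alpha_c)}{w_c^{3/4}}\Big)_{c\le D}\bigg).
$$

By (1), $\|\mathbb E_P\Phi\|^2=\mathcal E$. Hence, for independent samples $X^{(1)},\dots,X^{(m)}$ from $P$,

$$
\widehat{\mathcal E}=\binom m2^{-1}\sum_{i<j}\big\langle\Phi(X^{(i)}),\Phi(X^{(j)})\big\rangle
$$

is an unbiased estimator of $\mathcal E$.

The first block of the inner product pairs two residual vectors through a diagonal matrix-valued kernel. This is the form of the unbiased calibration error estimator of Widmann et al. (2019); see also Zheng (1996). It avoids estimating any $p_c$, which matters because most configurations may be seen at most once. The weights $v_c$ are of the $\chi^2$ type used by Acharya et al. (2015) and Canonne et al. (2017).

The coordinates of $\Phi$ can be strongly dependent. Nevertheless, their covariance is controlled by the discrepancy itself.

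**Lemma 2** (cf. Appendix B). *For every network $P$ on $G$, the covariance matrix $\Sigma$ of $\Phi(X)$ under $P$ satisfies*

$$
\|\Sigma\|_F\le30\sqrt{D+\mathcal E/\eta}.
$$

## 6 Identity tests

Let $A$ be a sufficiently large absolute constant, and set

$$
\tau=\frac{A\sqrt D}{m},\qquad\theta=\frac{A\log(2D)}{m}.
$$

The test rejects if at least one of the following holds, and accepts otherwise.

1. $\widehat{\mathcal E}>\tau/2$.
2. Some configuration with $\hat\alpha_c\ge\theta$ has $I_c=1$ in fewer than $m\hat\alpha_c/2$ samples.

**Theorem 1** (Upper bound, cf. Appendix C). *There is an absolute constant $C$ such that, for every $G$, $Q$, and $\varepsilon\in(0,1]$, this test solves the identity testing problem whenever*

$$
m\ge C\bigg(\frac{\sqrt D}{\varepsilon^2}+\frac{D^{3/5}(\log 2D)^{1/5}}{\varepsilon}\bigg).
$$

*It can be implemented in randomized time polynomial in $D$, $m$, and $1/\varepsilon$.*

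For small $\varepsilon$ the first term dominates, and (2) gives a matching lower bound.

**Corollary 1.** *Let $d<n/2$ and $\bar D=2^dn$. If $\varepsilon$ is below an absolute constant and $\varepsilon\le\bar D^{-1/10}(\log2\bar D)^{-1/5}$, then $m^*(n,d,\varepsilon)=\Theta(2^{d/2}\sqrt n/\varepsilon^2)$.*

*Remark 1.* The proof uses only (1) and the fact that the $Y_c$ determine $X$. A variable with values $1,\dots,s$ can be generated by asking successively whether it equals $1,2,\dots,s-1$. Hence Theorem 1 holds for all finite alphabets, with $D$ the number of free parameters.

## 7 Lower bound

For larger $\varepsilon$ the square-root rate fails.

**Theorem 2** (Lower bound, cf. Appendix D). *There are absolute constants $c_0>0$ and $n_0$ such that, for all $n\ge n_0$ and $\varepsilon\in(0,1/2]$,*

$$
m^*(n,2,\varepsilon)\ge c_0\,\frac{n^{19/37}}{\varepsilon}.
$$

In particular, $O(\sqrt n/\varepsilon^2)$ samples do not suffice when $\varepsilon\gg n^{-1/74}$.

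The construction contains fair coins that can each be reached along $K$ different routes. An alternative fixes the outcomes of some coins, and closes all but one of the routes to each of them. The test does not know which route remains open. In effect $n$ coins imitate $Kn$ coins, and about $\sqrt{Kn}$ samples are needed.

The difficulty is to close most routes to many coins while moving very little probability. For this we use a set of Nikodym type: a small subset of $\mathbb F_2^t$ that contains, for every point outside it, all other points of some affine subspace through that point. Related small sets over fixed finite fields were constructed by Kopparty et al. (2011). Indistinguishability then follows from the second-moment method for mixtures (Ingster and Suslina, 2003; Paninski, 2008).

*Remark 2.* The construction uses deterministic nodes, but for constant $\varepsilon$ this is inessential. Clipping all parameters to $[n^{-3},1-n^{-3}]$ moves each network by at most $n^{-2}$ in total variation, which does not affect the bound.

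## 8 Conclusion

Balancedness is more than a technical condition. Rare configurations raise the sample complexity of identity testing by a polynomial factor, already for a known graph of in-degree two. They do not make testing as hard as learning, and at high accuracy they cost only a constant factor.

Two questions remain open: the exact exponent for constant $\varepsilon$, and whether the square-root rate holds for all networks of in-degree one.

## A Discrepancy and total variation distance

We first record two properties of the stopping rule.

**Lemma A.1.** *For every sample, $T_D\le6/\eta$. Moreover, $Q(T_D>4/\eta)\le\varepsilon/2$.*

*Proof.* The sum $T_c$ grows only when $T_{c-1}\le4/\eta$, and then by at most $2/\eta$. Since $\alpha_c\le w_c$ and $s_c/v_c\le1/w_c$,

$$
\mathbb E_QT_D=\sum_c\alpha_c\Big(\frac1{w_c}+\frac{s_c}{v_c}\Big)\le2D .
$$

Markov's inequality gives $Q(T_D>4/\eta)\le D\eta/2=\varepsilon/2$. ∎

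The next bound lets us treat different configurations with different distances.

**Lemma A.2.** *For every set $\mathcal R$ of configurations with $s_c>0$,*

$$
\operatorname{TV}(P,Q)\le\frac\varepsilon2+\bigg(\frac12\sum_{c\in\mathcal R}\frac{\beta_c\delta_c^2}{s_c}\bigg)^{1/2}+\sum_{c\notin\mathcal R}\beta_c|\delta_c| .
$$

*Proof.* For a set $\mathcal J$ of configurations, let $P_{\mathcal J}$ be the law of the process (1) in which $p_c$ is replaced by $q_c$ whenever $c\in\mathcal J$ and $I_c=1$. This is well defined because $I_c$ is $\mathcal F_{c-1}$-measurable.

On the support of $P$ we have $P_{\mathcal J}/P=\prod_{c\in\mathcal J}\Lambda_c$. Here $\Lambda_c=1$ if $I_c=0$, and otherwise $\Lambda_c$ is the ratio of the probabilities of $Y_c$ under $\operatorname{Ber}(q_c)$ and $\operatorname{Ber}(p_c)$. Note that $\mathbb E_P(1-\Lambda_c)_+=\beta_c|\delta_c|$.

Let $P_{\mathrm{all}}$ correspond to the set of all configurations. We use $\operatorname{TV}(P,P')=\mathbb E_P(1-P'/P)_+$ and the inequality $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$. They give

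$$
\operatorname{TV}(P,P_{\mathrm{all}})\le\operatorname{TV}(P,P_{\mathcal R})+\sum_{c\notin\mathcal R}\beta_c|\delta_c| .
$$

By the chain rule and $\mathrm{KL}\le\chi^2$, we have $\mathrm{KL}(P\|P_{\mathcal R})\le\sum_{c\in\mathcal R}\beta_c\delta_c^2/s_c$. Pinsker's inequality then bounds $\operatorname{TV}(P,P_{\mathcal R})$.

Finally, $P_{\mathrm{all}}$ and $Q$ assign the same probability to every outcome with $T_D\le4/\eta$, because there $I_c=E_c$ for all $c$. Thus $\operatorname{TV}(P_{\mathrm{all}},Q)\le\varepsilon/2$ by Lemma A.1. ∎

*Proof of Lemma 1.* Let $\mathcal N=\{c:w_cs_c\le\eta\}$. For $c\notin\mathcal N$, the bound $s_c\le1/4$ gives $w_c>4\eta$, and therefore

$$
\hat\alpha_c\ge w_c/2,\qquad v_c\le2w_cs_c\le w_c/2 . \tag{A.1}
$$

Split the complement of $\mathcal N$ into the starved configurations $\mathcal S$, where $\beta_c\le\hat\alpha_c/4$, and the remaining ones $\mathcal R$. By the Cauchy–Schwarz inequality, every set $\mathcal J$ satisfies

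$$
\sum_{c\in\mathcal J}\beta_c|\delta_c|\le\Big(\mathrm{CE}\cdot\sum_{c\in\mathcal J}v_c\Big)^{1/2}. \tag{A.2}
$$

*The set $\mathcal N$.* Here $v_c\le2\eta$, so the right-hand side of (A.2) is at most $\sqrt{2\varepsilon\,\mathrm{CE}}\le\sqrt{2\mathcal E}$.

*The set $\mathcal S$.* By assumption $\hat\alpha_c<\theta$, so $w_c<2\theta$ by (A.1). Also $|\beta_c-\hat\alpha_c|\ge3w_c/8$, which implies

$$
\mathrm{OE}\ge\frac9{64}\sqrt\eta\sum_{c\in\mathcal S}\sqrt{w_c}.
$$

Hence

$$
\sum_{c\in\mathcal S}v_c\le\frac{\sqrt{2\theta}}2\sum_{c\in\mathcal S}\sqrt{w_c}\le6\sqrt{\theta/\eta}\;\mathrm{OE}.
$$

Since $\mathrm{CE}\cdot\mathrm{OE}\le\mathcal E^2/4$, the right-hand side of (A.2) is at most $2(\theta/\eta)^{1/4}\mathcal E$.

*The set $\mathcal R$.* Here $\beta_c\ge w_c/8$, so $v_c\le16\beta_cs_c$ by (A.1). Thus $\sum_{c\in\mathcal R}\beta_c\delta_c^2/s_c\le16\,\mathrm{CE}$.

The claim follows from Lemma A.2 and $\sqrt2+\sqrt8<5$. ∎

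## B Estimator

*Proof of Lemma 2.* Let $M=D+\mathcal E/\eta$. Since $\hat\alpha_c\le w_c$ and $w_c\ge\eta$,

$$
\sum_c\frac{\beta_c^2}{w_c^2}\le2D+2\sum_c\frac{(\beta_c-\hat\alpha_c)^2}{w_c^2}\le2D+\frac{2\,\mathrm{OE}}\eta\le2M. \tag{B.1}
$$

Up to a constant vector, $\Phi=\xi+\zeta+\omega$. The vectors $\xi$ and $\zeta$ are supported on the first block and $\omega$ on the second, with

$$
\xi_c=\frac{I_c(Y_c-p_c)}{\sqrt{v_c}},\qquad\zeta_c=\frac{I_c\delta_c}{\sqrt{v_c}},\qquad\omega_c=\frac{\eta^{1/4}I_c}{w_c^{3/4}} .
$$

Consequently

$$
0\preceq\Sigma\preceq3\big(\mathbb E\xi\xi^\intercal+\mathbb E\zeta\zeta^\intercal+\mathbb E\omega\omega^\intercal\big).
$$

The Frobenius norm is monotone on positive semi-definite matrices, so it suffices to bound the three terms. Primes denote an independent copy of the sample. We use the identity $\|\mathbb EVV^\intercal\|_F^2=\mathbb E\langle V,V'\rangle^2$ for random vectors $V$.

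*The vector $\xi$.* Its coordinates are martingale differences by (1), so $\mathbb E\xi\xi^\intercal$ is diagonal. Since $p_c(1-p_c)\le s_c+|\delta_c|$, its entries satisfy

$$
\frac{\beta_cp_c(1-p_c)}{v_c}\le\frac{\beta_c}{w_c}+\frac1{\sqrt\eta}\,\frac{\beta_c|\delta_c|}{\sqrt{v_c}} .
$$

By (B.1), $\|\mathbb E\xi\xi^\intercal\|_F^2\le4M+2\,\mathrm{CE}/\eta\le6M$.

*The vector $\zeta$.* We argue as in the energy inequality for increasing processes (Garsia, 1973). With $\kappa_c=\delta_c^2/v_c$,

$$
\langle\zeta,\zeta'\rangle^2=\Big(\sum_cI_cI_c'\kappa_c\Big)^2\le2\sum_cI_cI_c'\kappa_c\sum_{e\ge c}I_e\kappa_e .
$$

By Jensen's inequality, $I_e\kappa_e\le\mathbb E[I_er_e^2/v_e\mid\mathcal F_{e-1}]$. Lemma A.1 therefore gives

$$
\mathbb E\Big[\sum_{e\ge c}I_e\kappa_e\,\Big|\,\mathcal F_{c-1}\Big]\le\mathbb E[T_D\mid\mathcal F_{c-1}]\le\frac6\eta .
$$

As $I_c$ is $\mathcal F_{c-1}$-measurable and $I'_c$ is independent of the first sample,

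$$
\mathbb E\langle\zeta,\zeta'\rangle^2\le\frac{12}\eta\sum_c\beta_c^2\kappa_c=\frac{12\,\mathrm{CE}}\eta\le12M .
$$

*The vector $\omega$.* By the Cauchy–Schwarz inequality and Lemma A.1,

$$
\langle\omega,\omega'\rangle^2=\eta\Big(\sum_c\frac{I_cI_c'}{w_c^{3/2}}\Big)^2\le\eta\Big(\sum_c\frac{I_c}{w_c}\Big)\Big(\sum_c\frac{I_cI_c'}{w_c^2}\Big)\le6\sum_c\frac{I_cI_c'}{w_c^2}.
$$

By (B.1), the expectation is at most $12M$.

Altogether $\|\Sigma\|_F\le3(\sqrt6+2\sqrt{12})\sqrt M\le30\sqrt M$. ∎

**Lemma B.1.** *If $A$ is a sufficiently large absolute constant and $m\ge\sqrt D/\varepsilon$, then with probability at least $0.9$,*

$$
|\widehat{\mathcal E}-\mathcal E|<\tfrac14\max\{\mathcal E,\tau\}.
$$

*Proof.* Let $\mu=\mathbb E_P\Phi$ and $\bar\Phi_i=\Phi(X^{(i)})-\mu$. We use the decomposition of Hoeffding (1948), as in the mean test of Chen and Qin (2010):

$$
\widehat{\mathcal E}-\mathcal E=\frac2m\sum_i\langle\mu,\bar\Phi_i\rangle+\binom m2^{-1}\sum_{i<j}\langle\bar\Phi_i,\bar\Phi_j\rangle .
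$$

All summands are uncorrelated. With $\gamma=\|\Sigma\|_F/m$, this gives

$$
\operatorname{Var}\widehat{\mathcal E}=\frac{4\mu^\intercal\Sigma\mu}m+\frac{2\|\Sigma\|_F^2}{m(m-1)}\le4\mathcal E\gamma+4\gamma^2 .
$$

Let $\bar{\mathcal E}=\max\{\mathcal E,\tau\}$. We have $D/m^2=\tau^2/A^2$ and $1/(\eta m^2)\le\sqrt D/m=\tau/A$. For $A\ge1$, Lemma 2 thus yields $\gamma^2\le1800\,\bar{\mathcal E}^2/A$. For large $A$ the variance is at most $\bar{\mathcal E}^2/160$, and Chebyshev's inequality completes the proof. ∎

## C Identity test

*Proof of Theorem 1.* First assume that the numbers $\hat\alpha_c$ satisfy Definition 1. We fix $A$ sufficiently large, and then $C$ sufficiently large in terms of $A$.

*Null hypothesis.* If $P=Q$, then $\mathrm{CE}=0$ and

$$
\mathrm{OE}\le\sqrt\eta\,D\,(\eta/m)^2\,\eta^{-3/2}=\varepsilon/m^2\le\tau/4 .
$$

By Lemma B.1, the first criterion rejects with probability at most $0.1$.

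If $\hat\alpha_c\ge\theta$, then $\alpha_c\ge\hat\alpha_c-1/m\ge3\hat\alpha_c/4$. By the Chernoff bound, the count of $c$ falls below $m\hat\alpha_c/2$ with probability at most $\exp(-m\hat\alpha_c/24)\le(2D)^{-A/24}$. By a union bound, the second criterion also rejects with probability at most $0.1$.

*Alternative.* Let $\operatorname{TV}(P,Q)\ge\varepsilon$. Suppose that some $c$ has $\hat\alpha_c\ge\theta$ and $\beta_c\le\hat\alpha_c/4$. By the Chernoff bound, its count reaches $m\hat\alpha_c/2$ with probability at most $\exp(-m\hat\alpha_c/12)\le0.1$. So the second criterion rejects with probability at least $0.9$.

If there is no such $c$, Lemma 1 applies. The assumption on $m$ ensures $5\sqrt\tau\le\varepsilon/4$ and

$$
2(\theta/\eta)^{1/4}\tau=2A^{5/4}\,\varepsilon\,\bigg(\frac{D^3\log(2D)}{(m\varepsilon)^5}\bigg)^{1/4}\le\frac\varepsilon4 .
$$

Thus $\mathcal E<\tau$ would imply $\operatorname{TV}(P,Q)<\varepsilon$. Hence $\mathcal E\ge\tau$, and by Lemma B.1 the first criterion rejects with probability at least $0.9$.

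*Computation.* Once $\hat\alpha_1,\dots,\hat\alpha_{c-1}$ are fixed, $I_c$ is an efficiently computable function of a sample. Let $\hat\alpha_c$ be its average over $O(m^2\eta^{-2}\log(2D))$ fresh samples simulated from $Q$. By Hoeffding's inequality and a union bound, all $D$ estimates satisfy Definition 1 with probability at least $0.9$. This uses no samples from $P$. The total error probability is at most $0.3<1/3$. ∎

## D Lower bound

Fix an integer $k\ge1$, and let $K=2^k$, $t=10k$, and $N=2^t=K^{10}$.

### D.1 A set of Nikodym type

**Lemma D.1.** *There is a set $\Gamma\subset\mathbb F_2^t$ with $|\Gamma|\le N/K^3$ such that every $z\notin\Gamma$ lies in a $k$-dimensional affine subspace $F_z$ with $F_z\setminus\{z\}\subset\Gamma$.*

*Proof.* Let $\odot$ denote the coordinatewise product. For a linear map $g\colon\mathbb F_2^k\to\mathbb F_2^t$, define

$$
\Gamma=\{z: z\odot g(u)=0\text{ for some }u\ne0\}.
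$$

If $g$ and $z$ are uniformly random, then $z\odot g(u)=0$ has probability $(3/4)^t$ for each $u\neq0$. Since $(3/4)^{10}<1/16$, some $g$ satisfies $|\Gamma|/N\le K\cdot16^{-k}=K^{-3}$. Fix such a map.

For $z\notin\Gamma$ the linear map $u\mapsto z\odot g(u)$ is injective. Hence

$$
F_z=\{z+z\odot g(u):u\in\mathbb F_2^k\}
$$

is a $k$-dimensional affine subspace through $z$. Its points with $u\ne0$ lie in $\Gamma$, because $(z+z\odot g(u))\odot g(u)=0$. ∎

### D.2 A single block

Let $\mathrm{Aff}$ be the set of the $2N$ affine functions $\mathbb F_2^t\to\mathbb F_2$. The values of a uniformly random $a\in\mathrm{Aff}$ are uniform and pairwise independent. Its restriction $a|_{F_z}$ is uniform on the $2K$ affine functions on $F_z$.

A *point* is an element of $\Omega=\mathbb F_2^t\times\mathrm{Aff}$. A *coin* is a triple $(z,F,\phi)$, where $z\notin\Gamma$, $F$ is a translate of $F_z$, and $\phi$ is an affine function on $F_z$. There are $2N^2$ points and at most $N\cdot(N/K)\cdot2K=2N^2$ coins. The point $(i,a)$ *visits* the coin $(z,F,\phi)$ if

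$$
i\in F\quad\text{and}\quad a|_{F_z}=\phi .
$$

Each point visits exactly one coin for every $z\notin\Gamma$.

The reference distribution $\nu$ draws a uniform point, and then an independent fair sign $y_c\in\{\pm1\}$ for every visited coin $c$.

An alternative $\nu_\psi$ is indexed by $\psi=(j,b,\sigma)$, where $(j,b)\in\Omega$ and $\sigma=(\sigma_z)_{z\notin\Gamma}$ is a vector of signs. It differs from $\nu$ in two ways.

1. The point has density $1+f_\psi$ with respect to the uniform distribution, where
$$
f_\psi(i,a)=-\mathbb 1\{i+j\in\Gamma\}\,(-1)^{a(i+j)+b(i+j)} .
$$
This is a density, since $|f_\psi|\le1$ and $f_\psi$ averages to zero over $a$.
2. For each $z\notin\Gamma$, the coin $c_z=(z,\ j+F_z,\ b|_{F_z})$ is *frozen*: when visited, it shows $\sigma_z$.

**Lemma D.2.** *The likelihood ratio is $\nu_\psi/\nu=1+f_\psi+h_\psi$, where*

$$
h_\psi=\sum_{z\notin\Gamma}\mathbb 1\{i=j+z,\ a|_{F_z}=b|_{F_z}\}\,\sigma_z\,y_{c_z}.
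$$

*It vanishes with $\nu$-probability at least $1/(8K)$.*

*Proof.* The ratio equals $(1+f_\psi)\prod(1+\sigma_zy_{c_z})$, where the product runs over the visited frozen coins. If $(i,a)$ visits $c_z$, then $i+j\in F_z$ and $a|_{F_z}=b|_{F_z}$. In particular $a(i+j)=b(i+j)$.

Suppose that $i+j\in\Gamma$. Then either no frozen coin is visited, or $1+f_\psi=0$. In both cases the ratio equals $1+f_\psi$, and $h_\psi=0$.

Suppose that $z=i+j\notin\Gamma$. Then $f_\psi=0$. By Lemma D.1, $z\in F_{z'}$ only for $z'=z$. So the only frozen coin that can be visited is $c_z$, and it is visited exactly if $a|_{F_z}=b|_{F_z}$. The ratio is therefore $1+h_\psi$.

The ratio vanishes if $h_\psi=-1$. This event has probability $(1-|\Gamma|/N)\cdot\frac1{2K}\cdot\frac12\ge\frac1{8K}$. ∎

**Lemma D.3.** *Let $\psi$ and $\psi'$ be independent and uniformly distributed, and let*

$$
Z=\mathbb E_\nu\Big[\frac{\nu_\psi}{\nu}\cdot\frac{\nu_{\psi'}}{\nu}\Big]-1 .
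$$

*Then $\mathbb Ee^{\lambda Z}\le\exp(2\lambda^2K^{-23})$ for $0\le\lambda\le K^3$.*

*Proof.* Under $\nu$, the function $f_\psi$ has mean zero, and $h_\psi$ has mean zero given the point. Hence $Z=Z_1+Z_2$, with $Z_1=\mathbb E_\nu f_\psi f_{\psi'}$ and $Z_2=\mathbb E_\nu h_\psi h_{\psi'}$.

If $j\ne j'$, then $a(i+j)$ and $a(i+j')$ are independent for every $i$. Therefore

$$
Z_1=\frac{\mathbb 1\{j=j'\}}N\sum_{z\in\Gamma}(-1)^{b(z)+b'(z)} .
$$

A term of $h_\psi h_{\psi'}$ has nonzero mean only if both factors involve the same coin. This forces $z=z'$, and then $i=j+z=j'+z'$ forces $j=j'$. Therefore

$$
Z_2=\frac{\mathbb 1\{j=j'\}}{2KN}\sum_{z\in H}\sigma_z\sigma'_z,\qquad H=\{z\notin\Gamma:b|_{F_z}=b'|_{F_z}\}.
$$

The first formula shows that $|\lambda Z_1|\le1$ and $\mathbb EZ_1=0$. By pairwise independence of the values of $b+b'$,

$$
\mathbb EZ_1^2=|\Gamma|/N^3\le K^{-23}.
$$

Averaging over $\sigma$ and $\sigma'$ and using $\cosh x\le e^{x^2/2}$ gives $\mathbb E_{\sigma,\sigma'}e^{\lambda Z_2}\le e^W$, where

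$$
W=\mathbb 1\{j=j'\}\,\frac{\lambda^2|H|}{8K^2N^2}\le1 .
$$

Since $\mathbb E|H|\le N/(2K)$ and $H$ is independent of $(j,j')$, we have $\mathbb EW\le\lambda^2K^{-23}/16$.

Finally, $e^W\le1+2W$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence

$$
\mathbb Ee^{\lambda Z}\le\mathbb E\big[e^{\lambda Z_1}(1+2W)\big]\le1+\lambda^2\,\mathbb EZ_1^2+2e\,\mathbb EW\le1+2\lambda^2K^{-23}. \qquad∎
$$

### D.3 The network

We combine $8K$ *rows*, each with $B=K^{16}$ blocks. A sample starts with a *gate* that equals one with probability $2\varepsilon$. If the gate is zero, nothing else happens. Otherwise, each row $\rho$ independently chooses a uniform block $\ell\in\{1,\dots,B\}$ and reports $\ell$ together with a draw from that block.

Under $Q$ every block has distribution $\nu$. Under $P_\Psi$, with $\Psi=(\psi_{\rho,\ell})$, block $\ell$ of row $\rho$ has distribution $\nu_{\psi_{\rho,\ell}}$.

**Lemma D.4.** *After a common injective encoding of the outcomes, $Q$ and all $P_\Psi$ are binary Bayesian networks on the same graph, which has in-degree at most two and $O(K^{37})$ nodes.*

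*Proof.* We describe one row.

*Choice of block and point.* Take a binary tree with leaves $\{1,\dots,B\}\times\Omega$, and attach a variable to each vertex. The variable of the root is the gate. For a vertex $u$ with children $u_0$ and $u_1$, let $X_{u_0}$ be zero if $X_u=0$ and a Bernoulli variable otherwise, and let $X_{u_1}=X_u(1-X_{u_0})$. If the gate is one, exactly one leaf variable is one. Suitable Bernoulli parameters give this leaf any prescribed distribution. This part has $O(BN^2)$ nodes.

*Indicators.* Binary OR nodes compute the indicator of each block and of each point from the leaves, using $O(BN^2)$ nodes. Further OR nodes compute, for each coin, whether the chosen point visits it. These visit indicators are shared by all blocks. Each point visits at most $N$ coins, so they take $O(N^3)$ nodes, and $N\le B$.

*Coins.* For each block and each coin, add a node whose two parents are the block indicator and the visit indicator. The node is zero unless both parents are one. In that case it is a Bernoulli variable that encodes the sign of the coin, with parameter $1/2$ for a fair coin and $0$ or $1$ for a frozen one. This part has $O(BN^2)$ nodes.

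The graph does not depend on $\Psi$, and the outcome and the node values determine each other. In total there are $O(KBN^2)=O(K^{37})$ nodes. ∎

### D.4 Proof of Theorem 2

*Distance.* By Lemma D.2 and the independence of the rows, every $\Psi$ satisfies

$$
\operatorname{TV}(P_\Psi,Q)\ge Q\big(\{x:P_\Psi(x)=0\}\big)\ge2\varepsilon\bigg(1-\Big(1-\frac1{8K}\Big)^{8K}\bigg)>\varepsilon .
$$

*Indistinguishability.* Draw all $\psi_{\rho,\ell}$ independently and uniformly. We compare $Q^{\otimes m}$ with the mixture $\mathbb E_\Psi P_\Psi^{\otimes m}$, for $m\le K^{19}/(320\varepsilon)$.

The $m$ gates have the same law under both. By Markov's inequality, the number $m'$ of gates equal to one exceeds $K^{19}/16$ with probability at most $0.1$.

Condition on gates with $m'\le K^{19}/16$. Let $\Psi'$ be an independent copy of $\Psi$, and let $Z_{\rho,\ell}$ be the variable of Lemma D.3 for the pair $(\psi_{\rho,\ell},\psi'_{\rho,\ell})$. These variables are independent and at least $-1$. The conditional $\chi^2$ divergence of the mixture from $Q^{\otimes m}$ satisfies

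$$
1+\chi^2=\mathbb E\prod_{\rho=1}^{8K}\Big(1+\frac1B\sum_{\ell=1}^BZ_{\rho,\ell}\Big)^{m'}\le\big(\mathbb Ee^{(m'/B)Z}\big)^{8KB}.
$$

Since $m'/B\le K^3$, Lemma D.3 applies and gives

$$
1+\chi^2\le\exp\big(16\,m'^2K^{-38}\big)\le e^{1/16}.
$$

The conditional total variation distance is therefore at most $\frac12\sqrt{e^{1/16}-1}<0.13$. Removing the conditioning yields

$$
\operatorname{TV}\big(\mathbb E_\Psi P_\Psi^{\otimes m},\,Q^{\otimes m}\big)<0.23<1/3 .
$$

A valid test would accept $Q^{\otimes m}$ with probability at least $2/3$ and the mixture with probability at most $1/3$, which is impossible. Thus more than $K^{19}/(320\varepsilon)$ samples are needed.

*Choice of $K$.* Given $n\ge n_0$, take the largest $k$ for which the graph of Lemma D.4 has at most $n$ nodes, and pad it with constant isolated nodes. Then $K=\Omega(n^{1/37})$, and hence $m^*(n,2,\varepsilon)=\Omega(n^{19/37}/\varepsilon)$. ∎
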